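# How Many Linear Structural Equation Models Are Determinantal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minors of the covariance matrix generate the vanishing ideal of every acyclic linear structural equation model on three variables, and of more than 99% of those on four. We show that on $n$ variables the proportion has exact order $n^{-2}$, as does the proportion of models with no polynomial constraint at all. The average model imposes $(0.7625\ldots+o(1))\,n$ independent constraints, and minors account for a bounded number of them. We also find the limiting distribution of the number of constraints.

## 1 INTRODUCTION

Take $n$ ordered variables and decide, for each pair $i<j$, whether to draw an edge $i\to j$ and whether to draw an edge $i\leftrightarrow j$. Each of the $2^{n(n-1)}$ resulting graphs defines a linear structural equation model (SEM), which is a set of covariance matrices. The polynomials that vanish on this set form its vanishing ideal. They are the equations by which the model can be tested. The best understood of them are minors of the covariance matrix, which include conditional independence and tetrad constraints. The model is *determinantal* if minors generate its vanishing ideal.

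García-Puente, Spielvogel and Sullivant (2010, Section 4.3) computed these ideals for small $n$. They report that all 64 models on three variables are determinantal, as are all but 33 of the 4096 models on four. We ask how this census continues.

The answer is that the proportion of determinantal models lies between two positive multiples of $n^{-2}$ (Theorem 14). A fraction of these models, bounded away from zero, are determinantal only because their ideal is zero. We also show that the codimension of a uniformly random model, divided by $n$, converges in distribution to
$$\tfrac12\max_{0\le t\le1}\big(\beta_t+\sqrt t\big),$$
where $\beta$ is standard Brownian motion. The codimension explained by minors has bounded mean (Theorem 13).

Vanishing minors were characterized by Sullivant, Talaska and Draisma (2010) and Draisma, Sullivant and Talaska (2013). Other constraints are constructed by van Ommen and Mooij (2017), Drton, Robeva and Weihs (2020), and van Ommen and Drton (2022), whose computations reach five variables. Foygel, Draisma and Drton (2012) analyzed the Jacobian that we use and studied the identifiability of random graphs by simulation. We know of no earlier asymptotic count of determinantal or unconstrained models, and of no limit law for the dimension.

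The main difficulty is that the Jacobian has rank of order $n^2$ and entries that are far from algebraically independent, while we need its rank up to an error $o(n)$. We compare it with a matrix of independent indeterminates, replacing one vertex at a time in the manner of Lindeberg. The remaining dependencies are removed by adding random edges, a device also used for the rigidity of random graphs (Lew et al. 2023; Peled and Peleg 2024). The problem then becomes one about a random walk staying above the curve $\sqrt t$.

Section 2 expresses the number of constraints as a corank. Section 3 estimates this corank for random graphs, and Section 4 proves the two theorems.

## 2 CONSTRAINTS AND STRESSES

Let $G=([n],D,B)$ have directed edges $D$ and bidirected edges $B$, with $i<j$ whenever $i\to j$. Its model consists of the matrices
$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},$$
where $\Lambda$ is supported on $D$, and $\Omega$ is positive definite with off-diagonal support in $B$. The Zariski closure of the model is irreducible. Its codimension $c(G)$ in the symmetric matrices is the *number of constraints*. The vanishing ideal is zero exactly when $c(G)=0$.

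Consider the complex zero set of all minors that vanish on the model. Let $c_{\det}(G)$ be the least codimension of an irreducible component of this set that contains the model. Then $c_{\det}(G)\le c(G)$, and
$$c(G)=0\ \Longrightarrow\ G\text{ is determinantal}\ \Longrightarrow\ c_{\det}(G)=c(G).\tag{1}$$

A pair of distinct vertices is *missing* if it carries no bidirected edge. Let $H$ be the set of missing pairs and let $N(u)=\{v:\{u,v\}\in H\}$. Put
$$d_u=|\mathrm{pa}(u)|,\qquad \xi_u=|N(u)\cap[u-1]|-d_u,\qquad \xi(U)=\sum_{u\in U}\xi_u,\qquad W_k=\xi([k]).$$
An *inversion* of $U\subseteq[n]$ is a pair $q<u$ with $q\notin U$ and $u\in U$. Let $i(U)$ count the inversions, and let $i_H(U)$ count those that lie in $H$.

Set $M=(I-\Lambda)^{-T}\Omega$. Its entry $M_{pv}$ involves only directed edges inside $[p]$ and the $\omega_{xv}$ with $x\le p$. Let $J$ be the matrix with rows indexed by $H$ and columns by $D$, in which column $p\to u$ has entry $M_{pv}$ in each row $\{u,v\}$ and zeros elsewhere. We call $u$ the *head* of this column. Borrowing a word from rigidity theory, we call a vector in the left kernel of $J$ a *stress*. The *corank* of a matrix is the dimension of its left kernel. Parameters are generic unless we say otherwise.

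The next proposition is a form of the Jacobian calculation of Foygel, Draisma and Drton (2012).

**Proposition 1.** *We have $c(G)=\operatorname{corank}J$, and for every $U\subseteq[n]$,*
$$c(G)\ge f(U):=\xi(U)-i_H(U).$$
*The stresses supported on pairs inside $[k]$ are exactly the stresses of the subgraph induced on $[k]$.*

*Proof.* Differentiating the parametrization gives
$$(I-\Lambda)^T\,d\Sigma\,(I-\Lambda)=d\Omega+d\Lambda^TM+M^Td\Lambda .$$
The term $d\Omega$ fills the diagonal and the positions in $B$ freely. On the positions in $H$, the right side is $J\,d\Lambda$. This proves the first claim.

There are $\sum_{u\in U}|N(u)\cap[u-1]|-i_H(U)$ rows indexed by pairs inside $U$. They vanish outside the $\sum_{u\in U}d_u$ columns with head in $U$, which gives the inequality. For $U=[k]$, these rows and columns form the matrix $J$ of the induced subgraph. ∎

**Example 2.** The graph with edges $1\to2$, $1\leftrightarrow2$ and $2\leftrightarrow3$ has $(W_1,W_2,W_3)=(0,-1,0)$. Thus every initial segment has at least as many parameters as covariances. Nevertheless $f(\{1,3\})=1$, and indeed $\sigma_{13}=0$. In a large random graph, such adjustments near the end of $[k]$ will raise the bound from $W_k$ to about $W_k+k/2$.

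Say that $v$ is *linked* to $p$ if $v\to p$ or $v\leftrightarrow p$.

**Proposition 3.** *Let $P,Q\subseteq[n]$. If there are $\nu$ disjoint pairs $(v,p)$ with $v\in Q\setminus P$ linked to $p\in P\setminus Q$, then $\operatorname{rank}M_{P,Q}\ge|P\cap Q|+\nu$.*

*Proof.* Choose one linking edge for each pair and give it weight $1/2$. Give all other edges weight zero, and put $\omega_{vv}=1$ for all $v$. Then $M$ is block diagonal, with the pairs and the remaining single vertices as blocks. The pairs and the vertices of $P\cap Q$ select a nonsingular diagonal submatrix of $M_{P,Q}$. ∎

A *trek* from $A$ to $A'$ consists of a left directed path ending in $A$ and a right directed path ending in $A'$, whose initial vertices coincide or are joined by a bidirected edge. The paths may have length zero. We use the following result of Sullivant et al. (2010) and Draisma et al. (2013), as stated by Weihs et al. (2018, Theorem 3.2).

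**Trek separation.** *The generic rank of $\Sigma_{A,A'}$ is at most $r$ if and only if there are vertex sets $L,R$ with $|L|+|R|\le r$ such that every trek from $A$ to $A'$ meets $L$ on its left path or $R$ on its right path.*

## 3 RANDOM MIXED GRAPHS

Toss an independent fair coin for each possible edge on the positive integers, and let $G_n$ be the graph induced on $[n]$. Then $G_n$ is uniform among the $2^{n(n-1)}$ graphs. By Proposition 1, $c(G_n)$ is nondecreasing in $n$.

Let $\mathcal F$ be the $\sigma$-field generated by the bidirected edges and all the in-degrees. It determines every $W_k$. Given $\mathcal F$, the parent sets are independent and uniform among sets of their prescribed sizes.

List the coins in order of the larger endpoint of their edge. Let $Y_t$ be the number of edges present minus the number absent among the first $t$ coins. This is a simple random walk, and
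$$Y_{k(k-1)}=-2W_k.\tag{2}$$

### 3.1 TYPICAL GRAPHS

When discussing $G_n$ we use four scales, whose exponents are not optimized:
$$s=\lceil n^{0.01}\rceil,\qquad b=\lfloor n^{0.55}\rfloor,\qquad w=\lfloor n^{0.58}\rfloor,\qquad a=\lfloor n^{0.6}\rfloor .$$
For $0\le m\le n$ define
$$g_{m,u}=\pm\xi_u-\tfrac12\left|u-m-\tfrac12\right|,\qquad \Gamma_m=\sum_{u\in[n]}\max(g_{m,u},0),$$
with the plus sign for $u>m$ and the minus sign for $u\le m$. A *bow* is a pair carrying both kinds of edge.

Fix a power of two $m_0$, large enough for the estimates below. Call $G_n$ *typical* if $n>m_0$ and the following conditions hold.

* **(T1)** Any two disjoint vertex sets of size at least $s$ have a bow between them.
* **(T2)** For all $u\ne v$ and all intervals $T\subseteq[n]$, every Boolean combination of $T$, $\mathrm{pa}(u)$, $N(u)$, $\mathrm{pa}(v)$, $N(v)$ has size within $n^{0.51}$ of its expectation.
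* **(T3)** $|Y_t-Y_{t'}|\le s|t-t'|^{1/2}$ for all $t,t'\le n(n-1)$.
* **(T4)** If $X,X'$ are disjoint subsets of an interval of $6b$ vertices, then among the pairs $q<u$ with $q\in X$ and $u\in X'$, the number of missing pairs is within $n^{0.9}$ of half the total.
* **(T5)** $\Gamma_m\le m/2+n^{0.9}$ for $m\le n$, and $\Gamma_m\ge m/2-n^{0.9}$ for $m\le n-b$.
* **(T6)** The number of bidirected edges with larger endpoint in $(n/2,n]$ is within $sn$ of its expectation.

By (2) and (T3), every interval $T$ in a typical graph satisfies
$$|\xi(T)|\le s\,(|T|\max T)^{1/2}.\tag{3}$$

**Proposition 4.** *The probability that $G_n$ is not typical tends to zero faster than every power of $n$.*

*Proof.* Condition (T1) fails with probability at most $n^{2s}(3/4)^{s^2}$. Hoeffding's inequality and a union bound over polynomially many events give (T2), (T3) and (T6). In (T4) there are at most $n3^{6b}$ choices, each failing with probability at most $2\exp(-n^{0.7}/18)$.

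For (T5), let $\Gamma'_m$ be the sum of $\max(g_{m,u},0)$ over the positive integers $u\in(m-b,m+b]$. When (3) holds we have $\Gamma_m\le\Gamma'_m$, with equality for $m\le n-b$. The variable $\Gamma'_m$ depends on $O(bn)$ coins, each of which changes it by at most one. By the bounded differences inequality, it suffices to prove that $\mathbb E\Gamma'_m=m/2+O(b^{3/2})$.

Each $\xi_u$ is a sum of $2(u-1)$ independent variables uniform on $\{\pm\frac12\}$. This gives the claim at once for $m\le2b$. For larger $m$, each $\pm\xi_u$ in the sum can be coupled to a copy of $\xi_m$ with expected error at most $\sqrt b$. For an integer $x\ge0$,
$$\sum_{j\ge1}\max\big(x-\tfrac12(j-\tfrac12),\,0\big)=x^2 .$$
With $x=\max(\xi_m,0)$, the terms with $j>b$ have negligible expectation. Therefore
$$\mathbb E\Gamma'_m=2\,\mathbb E\max(\xi_m,0)^2+O(b^{3/2})=(m-1)/2+O(b^{3/2}).\qquad∎$$

Let $K$ be the largest power of two for which $G_K$ is not typical. Then $K\ge m_0$, and by Proposition 4 all moments of $K$ are finite.

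### 3.2 THE COUNTING BOUND

Put
$$\Phi_n=\max_{0\le m\le n}\,(W_m+m/2).$$
For $U\subseteq(a,n]$, let $i'(U)$ count the inversions $q<u$ of $U$ that lie in $H$ and satisfy $q>a$ and $u-q\le6b$. Let
$$\Delta=\max_{U\subseteq(a,n]}\big(\xi(U)-i'(U)\big).$$

**Proposition 5.** *If $G_n$ is typical, then $c(G_n)\ge\Phi_n-3n^{0.9}$ and $\Delta\le\Phi_n+3n^{0.9}$.*

*Proof.* From $i(U)=\sum_{u\in U}u-|U|(|U|+1)/2$ we obtain, for every $U$ and $m$,
$$\xi(U)-\tfrac12 i(U)=W_m+\sum_{u\in U\triangle[m]}g_{m,u}+\tfrac14(|U|-m)^2.\tag{4}$$
Call $U$ *nearly initial* if $[k]\subseteq U\subseteq[k+6b]$ for some $k$. For such a set, (T4) shows that $f(U)$ is within $n^{0.9}$ of (4).

Given $m\le n-b$, choose $U$ with $U\triangle[m]=\{u:g_{m,u}>0\}$. It is nearly initial by (3), so (T5) gives $f(U)\ge W_m+m/2-2n^{0.9}$. By (3), omitting the indices $m>n-b$ changes $\Phi_n$ by $O(s\sqrt{bn})$. Proposition 1 now gives the first inequality.

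Taking $m=|U|$ in (4) shows that $f(U)\le\Phi_n+2n^{0.9}$ for every nearly initial $U$. We claim that $\Delta$ is attained at a set $U$ for which $[a]\cup U$ is nearly initial. This will finish the proof, since then $\Delta=f([a]\cup U)-W_a$, and $|W_a|\le sa$.

Take a maximizing $U$, and divide $(a,n]$ into consecutive blocks of lengths between $b$ and $2b$. Call a block *full* if at least three quarters of it lies in $U$, *empty* if at most one quarter does, and *mixed* otherwise. Cut between two consecutive blocks whenever the first is not full and the second is not empty. Suppose there are $z$ cuts. By (T4), the two blocks at each cut contribute at least $b^2/40$ to $i'(U)$.

Each of the $z+1$ resulting segments consists of some full blocks, at most one mixed block, and some empty blocks, in that order. Call its last full block, its mixed block and its first empty block *special*, when they exist. A *stray* is a vertex outside $U$ in a nonspecial full block, or a vertex of $U$ in a nonspecial empty block.

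By (T2), a stray of the first kind forms at least $b/5$ inversions in $H$ with the next block. A stray of the second kind forms at least $b/5$ with the previous block. These inversions are distinct from each other and from those at the cuts. Moreover $b/5>|\xi_u|$ for every $u$, so they outweigh the contribution of the strays to $\xi(U)$.

Apply (3) to the run of nonspecial full blocks in each segment, and to the individual vertices of its special blocks. We obtain
$$\xi(U)-i'(U)\le(z+1)\big(sn+6bs\sqrt n\big)-zb^2/40 .$$
The right side is negative if $z\ge1$. Since $\Delta\ge0$, we have $z=0$.

Now switch the membership of every stray. The inversions that remain lie inside the special blocks and were present before. Those removed outweigh the change in $\xi(U)$. The new set is therefore also a maximizer, and it has the claimed form. ∎

### 3.3 THE RANK OF THE JACOBIAN

We first give a condition under which a random subset of a list of vectors usually has the largest possible rank.

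**Proposition 6.** *Consider a list of $m$ vectors with rank function $r$ and total rank $\rho$. Let $d,w,t$ be positive integers with $d+w+t\le m$. Call a $d$-subset $X$ of the list* good *if its subsets of size at most $d-w$ are independent and its supersets of size at least $d+w$ have rank $\rho$. For a uniform random $d$-subset $X$,*
$$\mathbb P\big(X\text{ is good and }r(X)\le\min(d,\rho)-t\big)\le\left(\frac{(m-d)(w+t)}{d\,(m-d-w)}\right)^t .$$

*Proof.* Given an $X$ in this event, append elements $x_1,\dots,x_t$, each of which raises the rank. At each step the current span has dimension less than $\rho$ and contains $X$, so it contains fewer than $d+w$ elements of the list. Hence there are at least $(m-d-w)^t$ ways to proceed.

In $Z=X\cup\{x_1,\dots,x_t\}$, no $x_i$ takes part in a linear dependency. On the other hand, $X$ contains a minimal dependent set, and this set has more than $d-w$ elements. Thus at most $w+t$ elements of $Z$ take part in no dependency, and $Z$ arises from at most $(w+t)^t$ choices of $(X,x_1,\dots,x_t)$. The number of possible $Z$ is at most $\binom m{d+t}\le\binom md\big(\frac{m-d}d\big)^t$. Comparing the two counts gives the bound. ∎

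To make parent sets good, we specialize the parameters. Let $\widetilde M$ be the matrix $M$ of the graph obtained from $G_n$ by deleting every edge $u\leftrightarrow v$ with $|u-v|>w$. Then
$$\widetilde M_{pv}=0\qquad\text{for }v>p+w.\tag{5}$$
The sets $H$ and $N(u)$ continue to refer to $G_n$. Put
$$O_u=N(u)\cap[u-w],\qquad N_u=N(u)\cap[u+6b].$$

**Proposition 7.** *Let $G_n$ be typical and let $a<u\le n$.*

1. *If $P\subseteq\mathrm{pa}(u)$ and $|P|\le d_u-w$, then $\widetilde M_{P,O_u}$ has rank $|P|$.*
2. *If $\mathrm{pa}(u)\subseteq P\subseteq[u-1]$ and $|P|\ge d_u+w$, then $\widetilde M_{P,N_u}$ has rank $|N_u|$.*

*Proof.* We verify Hall's condition and apply Proposition 3 to the smaller graph. If $v\le p+w$ and $\{v,p\}$ is a bow of $G_n$, then $v$ is still linked to $p$ in that graph.

For part 1, (T2) gives $|P|\le|O_u|-s$. We must match $P\setminus O_u$ into $O_u\setminus P$. By (T2), at least $w/10$ vertices of $([w]\cap N(u))\setminus\mathrm{pa}(u)$ are linked to any given $p<u$. Here we use directed edges if $p>w$ and bidirected edges otherwise. So Hall's condition holds for sets with fewer than $s$ elements.

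Let $A\subseteq P\setminus O_u$ have at least $s$ elements, and let $y$ be the $s$-th largest. By (T1), all but at most $s$ vertices of $(O_u\setminus P)\cap[y+w]$ are linked to a vertex of $A$. If $y+w\ge u-w$, this gives at least $|O_u\setminus P|-s\ge|P\setminus O_u|$ neighbors. Otherwise (T2) gives at least
$$(y+w)/4-n^{0.51}-s$$
neighbors in $N(u)\setminus\mathrm{pa}(u)$. This is enough, because $A\cap[y]\subseteq\mathrm{pa}(u)\setminus N(u)$ and hence $|A|\le y/4+n^{0.51}+s$.

For part 2, (T2) gives $|N_u|\le|P|-s$. We must match $N_u\setminus P$ into $P\setminus N_u$. For $v\in N_u$, the interval $[v-w,v+w]\cap[u-1]$ has at least $w-6b$ vertices. By (T2), at least $w/10$ of them lie in $\mathrm{pa}(u)\setminus N(u)$ and have a bidirected edge to $v$. This again deals with sets of fewer than $s$ elements.

Let $A\subseteq N_u\setminus P$ have at least $s$ elements, and let $y$ be the $s$-th smallest. By (T1), all but at most $s$ of the vertices $p\ge y-w$ in $P\setminus N_u$ are neighbors of $A$. If $y-w\le1$, this gives at least $|P\setminus N_u|-s\ge|N_u\setminus P|$ neighbors. Otherwise there are at least $(u-y+w)/4-n^{0.51}-s$ neighbors, whereas
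$$|A|\le\max(u-y,0)/4+n^{0.51}+6b+s .$$
Since $y\le u+6b$ and $b=o(w)$, Hall's condition holds. ∎

**Proposition 8.** *There is a random variable $\ell_n\ge0$ with $\mathbb E[\ell_n\mid\mathcal F]\le n^{0.6}$ such that, whenever $G_n$ is typical,*
$$\Phi_n-n^{0.92}\le c(G_n)\le\Phi_n+n^{0.92}+\ell_n .$$

*Proof.* Put $\ell_n=0$ if $G_n$ is not typical, and suppose now that it is typical. The lower bound follows from Proposition 5.

Group the rows of $J$ by their larger endpoint and the columns by their head. Then $J$ is block triangular. By (T1), a maximal matching in Proposition 3 leaves fewer than $s$ vertices unmatched on one side. So the diagonal block at $u$ has corank at most $|\xi_u|+s$, and (3) gives $c(G_a)=O(sa^{3/2})=O(n^{0.91})$. If $J'$ is the submatrix formed by the row and column groups $u>a$, then
$$c(G_n)\le O(n^{0.91})+\operatorname{corank}J'.\tag{6}$$

For $a\le k\le n$, define a matrix $J_k$ of the same shape as $J'$ as follows.

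* For $u\le k$, the columns with head $u$ are those of $J'$, with $M$ replaced by $\widetilde M$.
* For $u>k$, there are $d_u$ *free* columns with head $u$. They have new, distinct indeterminates in the rows $\{u,v\}$ with $v\in N_u$, and zeros elsewhere.

Ranks are taken over the field of rational functions in all the indeterminates. Since $J_n$ is a specialization of $J'$, we have $\operatorname{corank}J'\le\operatorname{corank}J_n$.

In $J_a$, a row $\{q,u\}$ with $q<u$ meets all the columns with head $u$. It also meets those with head $q$ if $q>a$ and $u-q\le6b$, and it meets no others. The nonzero entries are distinct indeterminates, so the rank is the size of a maximum matching of rows to columns. The deficiency form of Hall's theorem gives $\operatorname{corank}J_a=\Delta$.

We next compare $J_{u-1}$ with $J_u$. Let $C$ be the span of their common columns, namely those with head other than $u$. Let $E$ be the coordinate subspace of the rows $\{u,v\}$ with $v\in N_u$. For $p<u$, let $\mu_p\in E$ have entries $\widetilde M_{pv}$. Let $r$ be the rank function of the list $\mu_1,\dots,\mu_{u-1}$ modulo $C$, and let $\rho$ be its total rank. By Proposition 7(2), the $\mu_p$ span $E$. Therefore
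$$\operatorname{rank}J_{u-1}\le\dim C+\min(d_u,\rho).$$

In $J_u$, a row $\{u,v\}$ with $v>u+6b$ meets only the columns with head $u$ and the free columns with head $v$. Multiply each such row by a new variable $x$, and rescale the free indeterminates in that row by $1/x$. This preserves the rank. Setting $x=0$ cannot increase the rank. It turns the columns with head $u$ into the vectors $\mu_p$ for $p\in\mathrm{pa}(u)$, and leaves the other columns as they were. Hence
$$\operatorname{rank}J_u\ge\dim C+r(\mathrm{pa}(u)).$$
Let $\ell_{n,u}=\min(d_u,\rho)-r(\mathrm{pa}(u))$, taken to be zero when $G_n$ is not typical, and put $\ell_n=\sum_{a<u\le n}\ell_{n,u}$. Then $\operatorname{corank}J_n\le\Delta+\ell_n$. With (6) and Proposition 5, this proves the upper bound.

It remains to estimate $\ell_{n,u}$. By (5), every vector of $C$ vanishes in the rows $\{q,u\}$ with $q\in O_u$. Proposition 7 therefore shows that, when $G_n$ is typical, $\mathrm{pa}(u)$ is good for the list $(\mu_p)$ modulo $C$.

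Condition on $\mathcal F$ and on the parent sets of the vertices before $u$, without conditioning on typicality. These data determine $C$ and all the $\mu_p$, while $\mathrm{pa}(u)$ is still a uniform $d_u$-subset of $[u-1]$. We may assume $0.4\le d_u/(u-1)\le0.6$, since otherwise $G_n$ is not typical. Proposition 6, with $t=1$ and $t=100$, gives the conditional bounds
$$\mathbb P(\ell_{n,u}\ge1)=O(w/u),\qquad \mathbb P(\ell_{n,u}\ge100)=O\big((w/a)^{100}\big)=O(n^{-2}).$$
As $\ell_{n,u}\le n$, its conditional expectation is $O(w/u)$. Summing over $u$ gives $\mathbb E[\ell_n\mid\mathcal F]=O(w\log n)\le n^{0.6}$. ∎

### 3.4 VANISHING MINORS AND SUPPORTS OF STRESSES

**Proposition 9.** *For every $n$, we have $c_{\det}(G_n)\le K^2$.*

*Proof.* We may assume $n>K$. Suppose that $\det\Sigma_{A,A'}$ vanishes on the model, and take separating sets with $|L|+|R|<|A|=|A'|$. Let $P$ consist of the vertices with a directed path to $A$ that avoids $L$. Define $Q$ in the same way from $A'$ and $R$. Then $P$ and $Q$ are disjoint, and no bidirected edge joins them. Moreover
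$$A\cup\mathrm{pa}(P)\subseteq P\cup L,\qquad A'\cup\mathrm{pa}(Q)\subseteq Q\cup R .$$
In particular $|P|>|R|$ and $|Q|>|L|$.

We claim that $P\cup Q\subseteq[K]$. Otherwise $\max(P\cup Q)\in(m/2,m]$ for a power of two $m>K$, and $G_m$ is typical. By (T1) for $G_m$ and symmetry, we may assume $|P|<s=\lceil m^{0.01}\rceil$. Take $p\in P$ and $q=\max Q$. Every parent of $q$ with a bidirected edge to $p$ lies in $R$, so there are fewer than $s$ of them. By (T2), $q\le5m^{0.51}$. It follows that $|L|<5m^{0.51}$, so every vertex of $P$ has fewer than $s+5m^{0.51}$ parents. By (T2) again, $\max P\le15m^{0.51}$. This contradicts $\max(P\cup Q)>m/2$.

Form $G'$ from $G_n$ by adding all edges of both kinds whose larger endpoint exceeds $K$. A trek in $G'$ from $A$ to $A'$ that avoids $L$ on the left and $R$ on the right has both ends in $[K]$. It thus lies in $G_K$, which is impossible. So the minor vanishes on the model of $G'$.

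The graph $G'$ does not depend on the minor, and its model contains that of $G_n$. Therefore $c_{\det}(G_n)\le c(G')$. Finally, $c(G')\le K^2$, because all missing pairs of $G'$ lie in $[K]$. ∎

**Proposition 10.** *If $G_n$ is typical, every stress not supported on pairs inside $[1,n/2]$ has at least $n^2/4000$ nonzero entries.*

*Proof.* Let $S$ be such a stress. For $u\ge n/20$, put $Q=\{v:S_{\{u,v\}}\ne0\}$ and suppose that $Q\neq\emptyset$. The stress equations at $u$ make the columns of $M_{\mathrm{pa}(u),Q}$ dependent. By (T2), every $v\ne u$ has bidirected edges to at least $u/5$ parents of $u$. If $|Q|\le u/5$, a greedy matching and Proposition 3 would make those columns independent. Hence $|Q|>u/5$.

Apply this first to a vertex $u>n/2$ that lies in a pair of the support. More than $n/10$ vertices $v$ have $S_{\{u,v\}}\ne0$, and at least $n/20$ of them satisfy $v\ge n/20$. Each of these lies in more than $n/100$ pairs of the support. Each pair is counted at most twice. ∎

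### 3.5 THE SQUARE-ROOT BOUNDARY

Power laws for crossing square-root boundaries go back to Breiman (1967) and Shepp (1967). For one-sided boundaries, see Greenwood and Perkins (1983) and Denisov et al. (2022, 2025). The exponent below belongs to that theory. We include a direct proof for the perturbed boundaries that we need.

**Proposition 11.** *There are positive constants $t_0,C_1,C_2$ with the following properties, for integer times.*

1. *For $t_1\ge t_0$ and $t_2\ge1$,*
$$\mathbb P\big(Y_t\ge\sqrt t-t^{0.47}\text{ for }t_1\le t\le t_2\ \big|\ Y_0,\dots,Y_{t_1}\big)\le C_1t_1^2/t_2 .$$
2. *For $t_2\ge t_0$,*
$$\mathbb P\big(Y_t\ge\sqrt t+t^{0.47}\text{ for }t_0\le t\le t_2\big)\ge C_2/t_2 .$$

*Proof.* Put $\gamma=0.98$, $F=y^2-\gamma t$ and
$$h_\pm(t,y)=y^2-t\pm F^\gamma .$$
For large $t$ and $y\ge\sqrt t-t^{0.47}-2$, we have $y^2/100\le F\le y^2$, and
$$\big(\partial_t+\tfrac12\partial_y^2\big)F^\gamma=-\gamma(1-\gamma)F^{\gamma-2}(2y^2-F)\le-\gamma(1-\gamma)y^{2\gamma-2}.$$
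The expected change of $F^\gamma$ in one step of the walk differs from this derivative by $O(y^{2\gamma-3})$. Also $Y_t^2-t$ is a martingale. So, from a large time $t_0$ on, $h_+(t,Y_t)$ is a supermartingale and $h_-(t,Y_t)$ is a submartingale until the walk falls below $\sqrt t-t^{0.47}$.

When $|y-\sqrt t|\le t^{0.47}+2$, we have $|y^2-t|=O(t^{0.97})$, so $h_-<0<h_+$. Also $h_+>0$ for all $y\ge\sqrt t$.

For part 1, condition on the walk up to time $t_1$. Let $\tau$ be the first $t\ge t_1$ with $Y_t<\sqrt t-t^{0.47}$. We may assume $\tau>t_1$ and $t_2\ge2t_1$. Optional stopping gives
$$\mathbb E\big[h_+(t_2,Y_{t_2});\ \tau>t_2\big]\le2t_1^2.\tag{7}$$
The events $\{\tau>t_2\}$ and $\{Y_{t_2}\ge2\sqrt{t_2}\}$ are increasing in the steps, so they are positively correlated by Harris's inequality. The second has probability bounded away from zero, and on it $h_+\ge3t_2$. Now (7) proves part 1.

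For part 2, take $t_1=t_0$ and condition on $Y_{t_0}=t_0$, an event of fixed positive probability. Let $\tau'\le\tau$ be the first $t\geq t_0$ with $Y_t<\sqrt t+t^{0.47}$. Optional stopping for $h_-$ gives
$$\mathbb E[Y_t^2;\ \tau'>t]\ge h_-(t_0,t_0)>0 .$$
Inequality (7) holds at every time $t\ge t_0$. Together with part 1, it shows that $\mathbb E[Y_t^2;\ \tau'>t]=O(1)$. Summing the inequality
$$\mathbb E[Y_{t+1}^4;\ \tau'>t+1]\le\mathbb E[Y_t^4+6Y_t^2+1;\ \tau'>t]$$
then gives $\mathbb E[Y_t^4;\ \tau'>t]=O(t)$. By the Cauchy–Schwarz inequality, $\mathbb P(\tau'>t)$ is at least a positive multiple of $1/t$. ∎

We take $m_0>t_0$. For a power of two $m\ge m_0$, define the event
$$\mathcal A_{m,n}=\big\{K=m,\ \text{ and }\ W_k+k/2\le3k^{0.92}\text{ for }m^3\le k\le n/2\big\}.$$

**Proposition 12.** *There are numbers $\pi_m$ with finite sum such that $\mathbb P(\mathcal A_{m,n})\le\pi_m/n^2$ for all $n\ge3$.*

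*Proof.* Suppose that $\mathcal A_{m,n}$ holds and $m^6\le t\le n^2/5$. Let $k$ be least with $k(k-1)\ge t$. Then $\sqrt t\le k\le\sqrt t+2$, so $m^3\le k\le n/2$. The graph whose order is the power of two in $[k,2k)$ is typical. By (T3) and (2),
$$Y_t\ge k-6k^{0.92}-O(k^{0.51})\ge\sqrt t-t^{0.47}.$$
The first $m^6$ steps of the walk determine $G_m$. Proposition 11(1) thus gives the bound with $\pi_m=O(m^{12})\,\mathbb P(G_m\text{ is not typical})$. These numbers have finite sum by Proposition 4. ∎

## 4 ASYMPTOTIC RESULTS

### 4.1 THE NUMBER OF CONSTRAINTS

**Theorem 13.** *Let $G_n$ be uniform among the $2^{n(n-1)}$ graphs on $n$ ordered vertices. Let $Z=\max_{0\le t\le1}(\beta_t+\sqrt t)$, where $\beta$ is standard Brownian motion.*

*(i) The ratio $c(G_n)/n$ converges in distribution to $Z/2$. For $r>0$,*
$$\mathbb EZ^r=\frac{\int_0^\infty y^{r-1}e^{-y}\,dy}{\int_0^\infty y^{r-1}e^{-y-y^2/2}\,dy}.$$

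*(ii) The mean number of constraints is $(\kappa+o(1))n$, where*
$$\kappa=\Big(2\int_0^\infty e^{-y-y^2/2}\,dy\Big)^{-1}=0.7625\ldots$$

*(iii) Every moment of $c_{\det}(G_n)$ is bounded independently of $n$.*

*Proof.* Propositions 4 and 8 give $\mathbb E|c(G_n)-\Phi_n|=O(n^{0.92})$. By (2),
$$\Phi_n=\tfrac12\max_{0\le k\le n}\big(k-Y_{k(k-1)}\big).$$
Donsker's theorem shows that $\Phi_n/n$ converges in distribution to $Z/2$. By Doob's inequality it is bounded in $L^2$, so the means converge as well.

We compute the moments by the method of Shepp (1967). Let $\tau$ be the first time at which $\beta_t+\sqrt t=1$. It is almost surely finite, and Brownian scaling shows that $Z$ has the law of $\tau^{-1/2}$. For $\theta>0$, the martingale $\exp(\theta\beta_t-\theta^2t/2)$ is bounded up to time $\tau$. Hence
$$\mathbb E\exp\big(-\theta\sqrt\tau-\theta^2\tau/2\big)=e^{-\theta}.$$
Multiply by $\theta^{r-1}$, integrate over $\theta>0$, and substitute $y=\theta\sqrt\tau$ on the left. This proves (i) and (ii). Part (iii) follows from Proposition 9. ∎

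### 4.2 THE NUMBER OF DETERMINANTAL MODELS

**Theorem 14.** *Among the $2^{n(n-1)}$ graphs on $n$ ordered vertices, each of the following classes has $\Theta\big(2^{n(n-1)}/n^2\big)$ members:*

*(i) the graphs whose vanishing ideal is zero;*

*(ii) the graphs whose vanishing ideal is generated by minors;*

*(iii) the graphs whose model is Zariski dense in an irreducible component of the zero set of its vanishing minors.*

*Proof.* Class (iii) is defined by $c_{\det}=c$. By (1), we need an upper bound for (iii) and a lower bound for (i).

*The upper bound.* Suppose that $c_{\det}(G_n)=c(G_n)$ and $K=m$. Then $c(G_n)\le m^2$ by Proposition 9. Given $m^3\le k\le n/2$, let $k'$ be the power of two in $[k,2k)$. The graph $G_{k'}$ is typical and $k'\le n$, so Proposition 8 gives
$$W_k+k/2\le\Phi_{k'}\le m^2+(2k)^{0.92}\le3k^{0.92}.$$
Thus $\mathcal A_{m,n}$ holds. Summing Proposition 12 over $m$ bounds the probability of (iii) by $O(n^{-2})$.

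*Many graphs have few constraints at every scale.* Since $c(G_n)$ is nondecreasing, it suffices to prove the lower bound when $n$ is a large power of two. Let $\mathcal E$ be the event that $W_k+k/2\le0$ for $m_0\le k\le n$. It belongs to $\mathcal F$. By (2) and Proposition 11(2), $\mathbb P(\mathcal E)\ge C_2/n^2$. On $\mathcal E$ we have $\Phi_k\le m_0^2$ for all $k\le n$.

Let $m_1>m_0$ be a large power of two, independent of $n$. From now on $k$ ranges over the powers of two in $(m_1,n]$. Proposition 12 gives
$$\mathbb P(\mathcal E,\ K>m_1)\le n^{-2}\sum_{m>m_1}\pi_m .$$
Proposition 8 and Markov's inequality, applied conditionally on $\mathcal F$, give
$$\mathbb P\big(\mathcal E,\ \ell_k>k^{0.9}\text{ for some }k\big)\le\mathbb P(\mathcal E)\sum_kk^{-0.3}.$$
If $m_1$ is large, each of these probabilities is at most $\mathbb P(\mathcal E)/4$. So the event
$$\mathcal G=\big\{G_k\text{ is typical and }c(G_k)\le2k^{0.92}\text{ for every }k\big\}$$
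has probability at least $C_2/(2n^2)$.

*Removing the remaining constraints.* Independently of the graph, carry out $\lceil2k^{0.92}\rceil$ rounds for each $k$. In each round, mark every pair inside $[k]$ independently with probability $k^{-1.96}$. Also mark all pairs inside $[m_1]$. Let $G^+$ be $G_n$ with a bidirected edge placed on every marked pair.

Fix a graph in $\mathcal G$ and generic parameters for it. During the rounds for $k$, consider the space of stresses of $G_k$ that vanish on the pairs marked so far in those rounds. If this space contains a stress not supported inside $[k/2]$, choose one. By Proposition 10, the next round misses its support with probability at most $\exp(-k^{0.04}/4000)$. If the round hits the support, the dimension of the space falls.

The dimension starts at $c(G_k)\le2k^{0.92}$. For large $m_1$, a union bound therefore shows that the following holds with probability at least $3/4$: for every $k$, each stress of $G_k$ that vanishes on all marked pairs is supported inside $[k/2]$.

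In that case, descending from $k=n$ shows that a stress of $G_n$ vanishing on all marked pairs is supported inside $[m_1]$, and hence is zero. Our parameters are also parameters for $G^+$. At this point the matrix $J$ of $G^+$ is that of $G_n$ with the marked rows deleted. It has corank zero, so $c(G^+)=0$.

*Returning to the uniform distribution.* A pair with larger endpoint in $(k/2,k]$ is marked with probability $\varepsilon_k=O(k^{-1.04})$, independently of all other pairs. Among these pairs, let $\delta_k$ be the number with a bidirected edge in $G^+$ minus the number without. The unconditional law of $G^+$ has density at most
$$2^{m_1^2}\exp\Big(\sum_k\varepsilon_k\delta_k\Big)\tag{8}$$
with respect to the uniform law, because each such pair contributes a factor $1\pm\varepsilon_k$.

The expected number of marked pairs with larger endpoint in $(k/2,k]$ is $O(k^{0.96})$. For large $m_1$, Markov's inequality shows that with probability at least $3/4$ this number is at most $k$ for every $k$. If $\mathcal G$ also holds, then (T6) gives $\delta_k=O(k^{1.01})$ for every $k$. The sum of $k^{-0.03}$ over powers of two converges, so (8) is then at most a constant $C_3$.

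Thus, with probability at least $C_2/(4n^2)$, the graph $G^+$ has no constraints and the density at $G^+$ is at most $C_3$. The graphs with these two properties have uniform probability at least $C_2/(4C_3n^2)$. ∎

## 5 DISCUSSION

The censuses on three and four variables suggest that trek separation describes nearly every model. For large $n$ it describes a vanishing proportion. In a typical graph, all vanishing minors are explained by the first few vertices, while the number of constraints grows linearly. That number is nevertheless given, up to an error $o(n)$, by counting equations and unknowns on subsets of the vertices.

The integer exponent in Theorem 14 has a specific source. Adjusting the end of the segment $[k]$ gains about $k/2$ constraints, and $k/2$ is also asymptotically the standard deviation of $W_k$. The boundary for the walk is therefore $\sqrt t$ with coefficient exactly one, and this is where the martingale $Y_t^2-t$ vanishes.

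Our constants are not practical, and the proof does not show at what size non-determinantal models become the majority. We have also not shown that $n^2$ times the proportions in Theorem 14 converge. Finally, a model with zero vanishing ideal may still impose inequalities. It would be interesting to know what proportion of models are dense in the whole positive definite cone.
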